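# A SHORT CONVERGENCE PROOF FOR ASYNCHRONOUS PARALLEL GENERATING SET SEARCH WITH LINEAR CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Griffin, Kolda, and Lewis for asynchronous generating set search (GSS) with linear constraints. The hypotheses are theirs. The objective is bounded below and has a Lipschitz gradient on a bounded level set. The algorithm, run without a stopping test, uses sufficient decrease, generators of uniform quality, and evaluations with bounded delay. The proof rests on the observation that every late iterate is close to an iterate that has survived many iterations, normally its own parent. A passage to the limit then replaces both the normal-cone estimates of the original proof and its analysis of the largest step length. The conclusion is also stronger: the stationarity measure tends to zero along the whole sequence of iterates, so every limit point is a KKT point.

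**Key words.** linear constraints, derivative-free optimization, direct search, generating set search (GSS), asynchronous parallel optimization, global convergence

**AMS subject classifications.** 90C56, 90C30, 65K05

## 1. Introduction.

Generating set search (GSS) [7] minimizes a function without derivatives by sampling it along finitely many directions and shortening the steps when the samples bring no improvement. An asynchronous method acts on function values as they arrive. Its directions therefore have different step lengths, and it may accept a point generated from an iterate that has since been replaced.

Hough, Kolda, and Torczon [5] introduced asynchronous pattern search, and Kolda and Torczon [9] analyzed it. Kolda [6] developed a version with sufficient decrease and bound constraints. Griffin, Kolda, and Lewis [4] extended that version to general linear constraints, building on the synchronous theory of Lewis and Torczon [12] and of Kolda, Lewis, and Torczon [8]. Their main theorem [4, Theorem 3.13] states that $\liminf_{k\to\infty}\chi(x_k)=0$, where $\chi$ is a standard measure of stationarity. Later analyses include the brief one of Konečný and Richtárik [10] for unconstrained problems, and those of Gratton, Royer, Vicente, and Zhang [3] and of Roberts and Royer [14] for linear constraints. These concern synchronous methods, and we know of no other proof of the asynchronous theorem.

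Our goal is a simpler proof of that theorem. The argument in [4] has two halves. The first bounds $\chi(x_k)$ in terms of the largest step length. It splits the gradient between a tangent cone and a normal cone, controls the normal part by a condition number of the constraints, and relies on three results of [8]. The second half shows that the largest step length has limit inferior zero. It argues by contradiction, summing decreases along a thinned subsequence of the successful iterations.

We need neither of these conclusions. We work instead with the *age* of an iterate, the number of iterations it has survived. An old iterate has rejected all the generators of a tangent cone at some small step length. A single use of the sufficient decrease inequality shows that every late iterate is close to an old one. Hence every limit point is a limit of old iterates, and its feasible directions eventually lie in their tangent cones. Under the hypotheses of [4], listed in §3.2, this gives $\lim_{k\to\infty}\chi(x_k)=0$ for every infinite run. To our knowledge, the full limit is new for this algorithm.

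Several ingredients are borrowed. Long runs of unsuccessful iterations appear in [4, Proposition 3.11]. Our Proposition 3.7 is a counterpart of [4, Proposition 3.8], and our Proposition 3.8 is the standard estimate behind [4, Theorem 3.9] and [8, Theorem 6.3]; both are proved here in full. Arguing at a limit point is familiar from Audet and Dennis [1] and, with $\epsilon$-active constraints, from Lucidi, Sciandrone, and Tseng [13]. For synchronous methods with expanding steps, Kungurtsev, Rinaldi, and Zeffiro [11] obtain a full limit by comparing each iterate with a later unsuccessful one; see also [2, Lemma 2.5]. Our contribution is the comparison with the parent in Proposition 3.9 and the short proof that it makes possible.

We write the problem as

$$
\begin{array}{rl}
\text{minimize} & f(x)\\
\text{subject to} & a_i^Tx\le c_i,\quad i=1,\dots,q,\\
& A_Ex=b,
\end{array}
\tag{1.1}
$$

where $f:\mathbb R^n\to\mathbb R$, and we denote its feasible region by $\Omega$. Each finite side of a two-sided constraint in [4] counts as one inequality.

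We recall the algorithm in §2 and prove the theorem in §3. Closing remarks are in §4.

## 2. The asynchronous GSS algorithm.

Algorithm 1 restates Algorithms 1–3 of [4], leaving open every choice that is left open there.

**2.1. Algorithm notation.** The best point at the start of iteration $k$ is $x_k$. The search directions form a finite set $\mathcal D_k$ of unit vectors, as in [4, (2.1)]. Each direction has its own step length and is either *idle* or *busy*. A direction $d$ is *blocked* if $x_k+\Delta d\notin\Omega$ for all $\Delta>0$.

The algorithm maintains a number $\delta_k>0$ and sets $\epsilon_k=\min\{\delta_k,\epsilon_{\max}\}$. It chooses a finite set $\mathcal G_k$ of unit vectors whose nonnegative combinations form the cone $T(x_k,\epsilon_k)$ defined in §3.1. To *restart* for iteration $k$ is to choose $\mathcal D_k\supseteq\mathcal G_k$ and make all its directions idle, with step length $\delta_k$.

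---

**Algorithm 1** Asynchronous GSS [4]

**Require:** $x_0\in\Omega$; $\delta_0,\Delta_{\min},\epsilon_{\max}>0$; a forcing function $\rho$.

Restart for iteration $0$. For $k=0,1,\dots$:

1. For each idle, unblocked $d\in\mathcal D_k$, with step length $\Delta$, submit $y=x_k+\tilde\Delta d$ to the evaluation queue, where $\tilde\Delta$ is the longest feasible step not exceeding $\Delta$. Record $\mathrm{Parent}(y)=x_k$ and $\mathrm{Step}(y)=\Delta$, and mark $d$ busy.

2. Collect a nonempty set $\mathcal Y_k$ of evaluated points from the queue.

3. *Successful iteration.* If some $y\in\mathcal Y_k$ satisfies $f(y)<f(x_k)$ and
$$f(y)<f(\mathrm{Parent}(y))-\rho(\mathrm{Step}(y)),\tag{2.1}$$
choose any such $y$. Set $x_{k+1}=y$ and $\delta_{k+1}=\max\{\mathrm{Step}(y),\Delta_{\min}\}$, and restart for iteration $k+1$. Any points may now be pruned from the queue.

4. *Unsuccessful iteration.* Otherwise set $x_{k+1}=x_k$. For each $y\in\mathcal Y_k$ with parent $x_k$, halve the step length of its direction and mark that direction idle. Let $\delta_{k+1}$ be the smallest step length of an unblocked direction, or $\delta_k$ if there is none. Choose $\mathcal D_{k+1}\supseteq\mathcal D_k\cup\mathcal G_{k+1}$. New directions are idle and have step length $\delta_{k+1}$.

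---

**2.2. Conventions.** Two conventions are implicit in the analysis of [4]. First, the theorem concerns $k\to\infty$, so the stopping tolerance is zero and the run is infinite.

Second, the pseudocode in [4] flags a blocked direction by giving it step length zero, and these zeros are not counted in $\delta_{k+1}$. This is the reading used in [4, §2.3 and §3.4], where the smallest step length can at most halve in one iteration. Otherwise later generators would enter with step length zero and would never be tried.

**2.3. Ages and step lengths.** Each success strictly lowers $f(x_k)$, so a best point that has been replaced never returns. If $s$ is the first iteration with $x_s=x_k$, we define

$$\operatorname{age}(k)=k-s.$$

Put $\Delta_{\rm lo}=\min\{\delta_0,\Delta_{\min}\}$ and $\Delta_{\rm hi}=\max\{\delta_0,\Delta_{\min}\}$. The update rules give, by induction,

$$\Delta_{\rm lo}\le\delta_s\le\Delta_{\rm hi},\qquad \delta_{j+1}\in\{\delta_j,\tfrac12\delta_j\}\quad\text{for } s\le j<k.\tag{2.2}$$

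They also show that the step length $\Delta$ of each unblocked direction at the start of iteration $k$ satisfies

$$\Delta\in\{\delta_s,\tfrac12\delta_s,\tfrac14\delta_s,\dots,\delta_k\},\qquad\text{and hence}\qquad \Delta\ge 2^{-\operatorname{age}(k)}\Delta_{\rm lo}.\tag{2.3}$$

## 3. Theoretical properties.

After giving the definitions and hypotheses, we bound directional derivatives at old iterates (§3.3), find an old iterate near every late one (§3.4), and pass to the limit (§3.5).

### 3.1. Definitions and terminology.

**3.1.1. $\epsilon$-tangent cones.** Let the columns of $Z$ be an orthonormal basis of the nullspace of $A_E$. Constraint $i$ is *$\epsilon$-active* at $x\in\Omega$ if $c_i-a_i^Tx\le\epsilon\|Z^Ta_i\|$. The $\epsilon$-tangent cone of [4] is

$$T(x,\epsilon)=\{\,v \mid A_Ev=0,\ \ a_i^Tv\le0\text{ for every $\epsilon$-active } i\,\}.$$

We use two consequences of this definition.

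**(T1)** *If $x\in\Omega$ and $d\in T(x,\epsilon)$ is a unit vector, then $x+\epsilon d\in\Omega$.* Indeed, the $\epsilon$-active constraints have $a_i^Td\le0$, and the others have slack greater than $\epsilon\|Z^Ta_i\|\ge\epsilon\,a_i^Td$.

**(T2)** *If $x_*$ and $x_*+w$ lie in $\Omega$, then $w\in T(x,\epsilon)$ for all $x\in\Omega$ near enough to $x_*$ and all small enough $\epsilon$.* Indeed, $A_Ew=0$. A constraint with $a_i^Tw>0$ has positive slack at $x_*$, so it is not $\epsilon$-active at such $x$.

For a finite set $\mathcal G$ of unit vectors generating a cone $K\ne\{0\}$, let

$$\kappa(\mathcal G)=\inf_{g\,:\,g_K\ne0}\ \max_{d\in\mathcal G}\ \frac{g^Td}{\|g_K\|},\tag{3.1}$$

where $g_K$ is the point of $K$ nearest to $g$.

**3.1.2. A measure of stationarity.** For $x\in\Omega$, call $w$ *admissible at $x$* if $x+w\in\Omega$ and $\|w\|\le1$. Set

$$\chi(x)=\max\{\,-\nabla f(x)^Tw \mid w\text{ is admissible at }x\,\}.$$

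Then $\chi(x)\ge0$, with equality exactly at the KKT points of (1.1).

### 3.2. Assumptions and conditions.

The following are the hypotheses of [4, Theorem 3.13].

CONDITION 3.1. For some $\kappa_{\min}>0$, we have $\kappa(\mathcal G_k)\ge\kappa_{\min}$ whenever $T(x_k,\epsilon_k)\ne\{0\}$.

CONDITION 3.2. The function $\rho:[0,\infty)\to[0,\infty)$ is continuous, nondecreasing, and positive on $(0,\infty)$, and $\rho(t)/t\to0$ as $t\downarrow0$.

ASSUMPTION 3.3. The level set $\mathcal F=\{x\in\Omega\mid f(x)\le f(x_0)\}$ is bounded.

ASSUMPTION 3.4. We have $\inf_{\Omega}f>-\infty$.

ASSUMPTION 3.5. The objective is differentiable, and $\|\nabla f(x)-\nabla f(y)\|\le M\|x-y\|$ for all $x,y\in\mathcal F$.

CONDITION 3.6. For some integer $\eta\ge0$ and all $k$, each point submitted at iteration $k$ is collected or pruned no later than iteration $k+\eta$.

All iterates lie in $\mathcal F$, which is compact. Outside $\mathcal F$ we use only the continuity of $f$.

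### 3.3. Bounding directional derivatives.

We first show that an old iterate has rejected a full set of generators at one small step length. This is the only place where the bound on delays is used.

PROPOSITION 3.7. *Suppose Condition 3.6 holds. Let $m\ge1$ be an integer with $2^{-m}\Delta_{\rm hi}\le\epsilon_{\max}$, and suppose $\operatorname{age}(k)\ge(2m+1)(\eta+1)$. Then there is an iteration $\ell$ with $x_\ell=x_k$ such that $t=\epsilon_\ell$ satisfies $t\le2^{-m}\Delta_{\rm hi}$ and*

$$f(x_\ell+td)\ge f(x_\ell)-\rho(t)\quad\text{for all }d\in\mathcal G_\ell.\tag{3.2}$$

*Proof.* Let $x=x_k$, $s=k-\operatorname{age}(k)$, and $t=2^{-m}\delta_s$. Iterations $s,\dots,k-1$ are unsuccessful, so they prune nothing. After Step 1 of each of them, every unblocked direction has a point with parent $x$ awaiting collection. Thus an unblocked direction, once present, has its step length halved at least once in every $\eta+1$ consecutive iterations of this run.

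The points collected at iteration $s+\eta$ were submitted no earlier than iteration $s$, so some step length is halved at iteration $s+\eta$. That step length has been halved at least $m$ times by the start of iteration $s+m(\eta+1)$. By (2.2), therefore, $\delta_\ell=t$ for some $\ell$ with $s\le\ell\le s+m(\eta+1)$. Since $t\le2^{-m}\Delta_{\rm hi}\le\epsilon_{\max}$, we also have $\epsilon_\ell=t$.

Let $d\in\mathcal G_\ell$. By (T1), $x+td$ is feasible, so $d$ is unblocked. By (2.3), its step length at iteration $\ell$ is one of $2^mt,\dots,2t,t$. This step length is halved at least $m+1$ more times before iteration $k$, and one of these halvings takes it from $t$ to $t/2$. At that iteration $x+td$ was collected without producing a success. Its parent was the current best point, so it violated (2.1). ∎

Rejected generators limit the rate of descent throughout the cone.

PROPOSITION 3.8. *Suppose Conditions 3.1 and 3.2 and Assumption 3.5 hold. If (3.2) holds with $t=\epsilon_\ell$, then*

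$$-\nabla f(x_\ell)^Tw\le\frac1{\kappa_{\min}}\left(Mt+\frac{\rho(t)}t\right)\quad\text{for all }w\in T(x_\ell,t)\text{ with }\|w\|\le1.\tag{3.3}$$

*Proof.* Write $x=x_\ell$, $g=-\nabla f(x)$, and $K=T(x,t)$. For $d\in\mathcal G_\ell$, let $\psi(u)=f(x+ud)+u\rho(t)/t$. By (3.2), $\psi(t)\ge\psi(0)$, so $\psi$ attains its minimum over $[0,t]$ at some $u<t$, and there $\psi'(u)\ge0$. The point $x+ud$ is feasible by (T1) and convexity. It lies in $\mathcal F$ because $f(x+ud)\le\psi(u)\le\psi(0)=f(x)$. Hence

$$g^Td\le Mt-\nabla f(x+ud)^Td\le Mt+\rho(t)/t.$$

By (3.1) and Condition 3.1, $\|g_K\|$ is at most the right side of (3.3); this is trivial if $g_K=0$. Finally, $g_K+w\in K$ for $w\in K$, so the nearest-point property gives $(g-g_K)^Tw\le0$. Thus $g^Tw\le\|g_K\|$ when $\|w\|\le1$. ∎

### 3.4. Globalization.

The next result says that every late iterate is close to an old one.

PROPOSITION 3.9. *Suppose Condition 3.2 and Assumption 3.4 hold. Then there are indices $j(k)\le k$ such that, as $k\to\infty$,*

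$$\operatorname{age}(j(k))\to\infty\qquad\text{and}\qquad\|x_k-x_{j(k)}\|\to0.$$

*Proof.* If there are only finitely many successes, take $j(k)=k$. Otherwise, for $k$ beyond the first success, let $j(k)$ be the iteration that submitted the trial point accepted as $x_k$, so that $x_{j(k)}=\mathrm{Parent}(x_k)$. Each iteration submits finitely many points, so $j(k)\to\infty$. The values $f(x_k)$ are nonincreasing and bounded below, so they converge, and (2.1) gives

$$\rho(\mathrm{Step}(x_k))<f(x_{j(k)})-f(x_k)\to0.$$

Since $\rho$ is nondecreasing and positive on $(0,\infty)$, it follows that $\mathrm{Step}(x_k)\to0$. This proves both claims, because Step 1 and (2.3) give

$$\|x_k-x_{j(k)}\|\le\mathrm{Step}(x_k)\qquad\text{and}\qquad2^{-\operatorname{age}(j(k))}\Delta_{\rm lo}\le\mathrm{Step}(x_k).\qquad∎$$

### 3.5. Global convergence.

We can now prove [4, Theorem 3.13], with a limit in place of the limit inferior.

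THEOREM 3.10. *Let Assumptions 3.3–3.5 hold for (1.1), and let $\{x_k\}$ be an infinite run of Algorithm 1 satisfying Conditions 3.1, 3.2, and 3.6. Then every limit point of $\{x_k\}$ is a KKT point, and*

$$\lim_{k\to\infty}\chi(x_k)=0.$$

*Proof.* Suppose $x_k\to x_*$ along a subsequence, so that $x_*\in\mathcal F$, and let $w$ be admissible at $x_*$. By Proposition 3.9, the points $p_k=x_{j(k)}$ tend to $x_*$ along the same subsequence, and $\operatorname{age}(j(k))\to\infty$. We may therefore apply Proposition 3.7 at iteration $j(k)$ with integers $m=m_k\to\infty$. Together with Proposition 3.8, it gives numbers $t_k\to0$ such that (3.3) holds at $p_k$ with $t=t_k$. By (T2), $w\in T(p_k,t_k)$ for all large $k$ in the subsequence. Taking limits along the subsequence,

$$-\nabla f(x_*)^Tw=\lim\,\bigl(-\nabla f(p_k)^Tw\bigr)\le\lim\,\frac1{\kappa_{\min}}\left(Mt_k+\frac{\rho(t_k)}{t_k}\right)=0.\tag{3.4}$$

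Thus $\chi(x_*)=0$.

Now let $w_k$ attain the maximum defining $\chi(x_k)$. By compactness, there is a subsequence along which $\chi(x_k)$ tends to its limit superior and $(x_k,w_k)$ converges, say to $(x_*,w)$. Since $\Omega$ is closed, $w$ is admissible at $x_*$. By (3.4),

$$0\le\limsup_{k\to\infty}\chi(x_k)=-\nabla f(x_*)^Tw\le0.\qquad∎$$

## 4. Conclusions.

Under the hypotheses of [4], the convergence of asynchronous GSS comes from two mechanisms. Bounded delay ensures that an old iterate has been tested along a full set of generators. Sufficient decrease, together with the reset of the step lengths to at least $\Delta_{\min}$, ensures that every late iterate is near an old one. Because we test a fixed feasible direction at a limit point, normal cones and the conditioning of the constraints play no role.

This route bypasses the explicit bound on $\chi(x_k)$ in [4, Theorem 3.10] and does not reprove it. That bound remains useful for interpreting a positive stopping tolerance, but global convergence does not depend on it.
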